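# Minimax Exponents for Estimating RBF Kernel Parameters of a Gaussian Process in Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qaqish, Banerjee and Li showed that, in fixed dimension $p$, the variance and lengthscale of a Gaussian process with an RBF kernel and a nugget are estimable only at logarithmic rates, which improve with $p$. We determine how far this improvement goes when $p$ grows with the sample size $n$. For parameters in a compact box and independent uniform locations in $[0,1]^p$, we prove lower bounds for all estimators. If $p/\log n\to\gamma\in(0,2/H_2)$, the local minimax rate for both parameters is $n^{-\kappa(\gamma)/2+o(1)}$, and the maximum likelihood estimator attains it and is asymptotically normal. The exponent $\kappa$ is explicit and concave, and it equals one only at $\gamma=1/H$. Here $H$ and $H_2$ are the Shannon and collision entropies of the one-dimensional kernel spectrum at the true lengthscale. Beyond $1/H$ the nugget loses its parametric rate, and if $p-2\log n/H_2\to\infty$, none of the three parameters is consistently estimable. For $p$ proportional to $\log n$, we also find the best variance and lengthscale exponent over all designs in the cube, including adaptive ones.

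## 1. Introduction

Gaussian processes (GPs) are a standard model for unknown functions in spatial statistics, computer experiments and Bayesian optimization. A common choice of covariance is the radial basis function (RBF) kernel $sK_l$, where
$$K_l(x,y)=\exp\{-\|x-y\|^2/(2l^2)\},\qquad x,y\in\mathbb R^p .$$
The spatial variance $s$, the lengthscale $l$ and the noise variance $t$, called the nugget, are usually fitted by the maximum likelihood estimator (MLE).

Qaqish, Banerjee and Li [1] found the minimax rates for this problem on a fixed bounded domain. With $b_n=\log n/\log\log n$, they are $b_n^{-p/2}$, $b_n^{-(p+2)/2}$ and $n^{-1/2}$. As those authors point out, the first two rates improve with the dimension. Their constants depend on $p$, however, and their simulations stop at $p=3$. This leaves a natural question: *how much can additional dimensions help, and when do they begin to hurt?*

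We answer it with lower bounds that the MLE matches up to logarithmic factors. Suppose the parameter lies inside a compact box and the locations are independent and uniform on $[0,1]^p$. Let $\lambda_k$ be the eigenvalues of the one-dimensional kernel on $[0,1]$ at the true lengthscale. They sum to one. Put
$$Z(q)=\sum_k\lambda_k^q,\quad H=-\sum_k\lambda_k\log\lambda_k,\quad H_2=-\log Z(2),\quad \kappa(\gamma)=\inf_{0<q\le2}\{q+\gamma\log Z(q)\}.\tag{1.1}$$
The local minimax errors are as follows.

| Dimension | Error for $s$ and $l$ | Error for $t$ |
|---|---|---|
| $p\to\infty$, $p=o(\log n)$ | $(p/\log n)^{(1/2+o(1))p}$ | $n^{-1/2+o(1)}$ |
| $p\sim\gamma\log n$, $0<\gamma<1/H$ | $n^{-\kappa(\gamma)/2+o(1)}$ | $n^{-1/2+o(1)}$ |
| $p\sim\log n/H$ | $n^{-1/2+o(1)}$ | $n^{-1/2+o(1)}$ |
| $p\sim\gamma\log n$, $1/H<\gamma<2/H_2$ | $n^{-\kappa(\gamma)/2+o(1)}$ | $n^{-\kappa(\gamma)/2+o(1)}$ |
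| $p-2\log n/H_2\to\infty$ | no consistent estimator | no consistent estimator |

Since $\kappa(\gamma)<1$ for $\gamma\ne1/H$, there is a best dimension, at which the logarithmic rates of [1] become nearly parametric. Multiplying that dimension by a large enough constant destroys consistency. We also prove a lower bound for every sequential design, and we treat domains of bounded diameter.

When $p\asymp\log n$, the fill distance of any design in the cube is of order $\sqrt p$, so the coverage condition behind the Taylor coefficient recovery of [1] fails. We instead compare the covariance matrices directly with their population operators.

Section 2 describes the model and earlier work, Section 3 states the results, and Section 4 discusses limitations. The proofs are in the appendices.

## 2. Background and related work

### 2.1. Background

Let $F$ be a centered GP with covariance $sK_l$. We observe locations $X_1,\dots,X_n\in[0,1]^p$ and responses $Y_i=F(X_i)+\varepsilon_i$, with independent $N(0,t)$ errors that are independent of $F$. Write
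$$\theta=(s,l,t),\qquad R(l)=[K_l(X_i,X_j)]_{i,j},\qquad \Sigma(\theta)=sR(l)+tI .$$
The true parameter is $\theta_0=(s_0,l_0,t_0)$, and $\Sigma_0=\Sigma(\theta_0)$. The MLE $\widehat\theta_n$ is a global maximizer over $\Theta$ of
$$\ell_n(\theta)=-\tfrac12\log\det\Sigma(\theta)-\tfrac12Y^\top\Sigma(\theta)^{-1}Y .$$
For locations independent of $F$ and the errors, the conditional Fisher information at $\theta_0$ is
$$[\mathcal I_n]_{jk}=\tfrac12\operatorname{tr}(\Sigma_0^{-1}\partial_j\Sigma\,\Sigma_0^{-1}\partial_k\Sigma).$$

### 2.2. Related work on kernel parameter inference

The closest work is [1], from which we take the strategy of localizing the MLE by affinity bounds before expanding the likelihood. Loh and Lam [2] studied sieve estimators on lattices. Castruccio [3] developed an efficiency theory for spectral densities with power-law tails, and Pramanick and Karvonen [4] studied RBF lengthscale estimates for deterministic functions on an interval. Janz, Akhavan and Tsybakov [5] showed that the largest effective dimension of an RBF design has order $b_n^p$. The dimension is fixed in all of these results.

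The difficulty of fitting lengthscales in high dimension is well documented in Bayesian optimization, where it motivates lengthscales of order $\sqrt p$ [6, 7]. I am not aware of earlier minimax rates for the RBF parameters in growing dimension. The regime $p\asymp\log n$ has been studied for kernel density estimation [8], and $H$ is the von Neumann entropy of a kernel covariance operator, as in [9].

The quantities in (1.1) also arise in coding for pure-state quantum channels, where $R(l)$ is the Gram matrix of a random code. Hausladen et al. [10] identified the capacity as a maximal entropy. Burnashev and Holevo [11] bounded the mean decoding error, for finite alphabets, by $2n^{q-1}Z(q)^p$ for $1\le q\le2$. The spectral truncation in Lemma A.4 follows their ideas, and the tensorization in Lemma A.7 follows the strong converse argument of [12]. Those papers do not concern parameter estimation.

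## 3. Theory

### 3.1. Problem setup, assumptions, and notation

Throughout, $n\ge3$, the dimension $p\ge1$ may depend on $n$, and
$$L=p+\log n .$$

**Assumption 1 (Compact parameter set).** $\Theta=[s_-,s_+]\times[l_-,l_+]\times[t_-,t_+]\subset(0,\infty)^3$, and $\theta_0$ is an interior point.

**Assumption 2 (Product design).** The $X_i$ are independent with law $\mu^{\otimes p}$, and are independent of $F$ and the errors. The law $\mu$ on $[0,1]$ may depend on $n$. Its variance is at least $c_0/L$ for a fixed $c_0>0$.

Let $T_l$ be the integral operator of the one-dimensional kernel on $L^2(\mu)$. Let $\lambda_0\ge\lambda_1\ge\cdots$ be the eigenvalues of $T_{l_0}$, and define $Z,H,H_2,\kappa$ by (1.1). The eigenvalues of $T_{l_0}^{\otimes p}$ are $\lambda_\alpha=\prod_j\lambda_{\alpha_j}$ for $\alpha\in\mathbb N_0^p$. Define
$$N_n=\sum_\alpha\min(1,n\lambda_\alpha)^2,\qquad a_n=\sum_\alpha\lambda_\alpha\mathbf 1\{n\lambda_\alpha>1\}.$$
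We call $N_n$ the effective sample size; it is at most $n$. The number $a_n$ is the share of the spatial variance carried by eigenvalues above the noise level. Set
$$N_{n,s}=N_{n,l}=N_n,\qquad N_{n,t}=\begin{cases}n,&a_n\ge1/2,\\ N_n,&a_n<1/2.\end{cases}$$

**Assumption 3 (Growing information).** $\log N_n/\log L\to\infty$.

The lower bounds do not use Assumption 3. Unless stated otherwise, constants $c,C$ depend only on $\Theta$, $c_0$ and the distance from $\theta_0$ to the boundary. In particular, they do not depend on $n$, $p$ or $\mu$.

### 3.2. MLE asymptotics

**Theorem 3.1 (MLE asymptotics).** Under Assumptions 1–3, the following hold for $j\in\{s,l,t\}$.

(i) **Fisher information.** With probability tending to one, $\mathcal I_n$ is invertible and
$$L^{-C}\le N_{n,j}[\mathcal I_n^{-1}]_{jj}\le L^C .$$

(ii) **Convergence rates.** With probability tending to one, $|\widehat\theta_{n,j}-\theta_{0,j}|\le L^CN_{n,j}^{-1/2}$.

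(iii) **Asymptotic normality.** If $M_n$ is a $3\times3$ matrix determined by the locations and $M_n^\top M_n=\mathcal I_n$, then $M_n(\widehat\theta_n-\theta_0)\Rightarrow N_3(0,I_3)$.

### 3.3. Minimax lower bounds

We say that $r$ is a *local lower bound* for coordinate $j$ if some $\theta_1\in\Theta$ with $\|\theta_1-\theta_0\|\le3r$ satisfies
$$\inf_{\widetilde\theta_j}\ \max_{\theta\in\{\theta_0,\theta_1\}}\mathbb P_\theta\{|\widetilde\theta_j-\theta_j|\ge r\}\ge\tfrac38,$$
where the infimum is over all estimators.

**Theorem 3.2 (Product designs).** Under Assumptions 1 and 2, the following hold for all $n$ and $p$.

(i) For each $j\in\{s,l,t\}$, the number $cL^{-2}(1+N_{n,j})^{-1/2}$ is a local lower bound.

(ii) Let $\theta\in\Theta$ have $l\le l_0$ and $s+t=s_0+t_0$. The law of $(X,Y)$ under $\theta$ is within total variation distance $2ne^{-pH_2/2}$ of the law under which $Y\sim N(0,(s_0+t_0)I)$ is independent of $X$.

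Under Assumption 3, the bound for coordinate $j$ in Theorem 3.1(ii) also holds at the alternative used in part (i); see Appendix B.2. Thus $N_{n,j}^{-1/2}$ is the local minimax rate up to powers of $L$.

A *sequential design* chooses each $X_i\in[0,1]^p$ as a measurable function of $Y_1,\dots,Y_{i-1}$ and an independent random seed. This includes all deterministic designs. Maximizing over probability measures $\mu$ on $[0,1]$, define $Z^*(q)=\max_\mu Z(q)$, $H^*=\max_\mu H$, and
$$N_n^*=\inf_{0<q\le1}n^qZ^*(q)^p,\qquad \kappa^*(\gamma)=\inf_{0<q\le1}\{q+\gamma\log Z^*(q)\}.$$

**Theorem 3.3 (All designs).** Suppose Assumption 1 holds.

(i) For all $n$ and $p$ and every sequential design, $cL^{-1}(N_n^*)^{-1/2}$ is a local lower bound for $s$ and for $l$.

(ii) Let $p/\log n\to\gamma\in(0,\infty)$. Then $N_n^*=n^{\kappa^*(\gamma)+o(1)}$. There is a fixed $\mu$, depending on $\gamma$ and $l_0$, for which Assumptions 2 and 3 hold and $N_n=n^{\kappa^*(\gamma)+o(1)}$. Moreover, $\kappa^*(\gamma)=1$ if and only if $\gamma\ge1/H^*$.

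In this regime, adaptive sampling therefore cannot improve the local exponent of the best product design. Below $\gamma=1/H^*$, every design loses a power of $n$ against the parametric rate.

### 3.4. Some useful corollaries

**Corollary 3.4 (Uniform sampling).** Suppose Assumption 1 holds and the locations are independent and uniform on $[0,1]^p$. Put $p_*=\log n/H$ and $p_c=2\log n/H_2$.

(i) If $x=\log n/p\to\infty$, then $N_n^{1/p}\asymp x/\log x$. For fixed $p$, this gives $N_n\asymp b_n^p$.

(ii) If $p/\log n\to\gamma\in(0,\infty)$, then $N_n=n^{\kappa(\gamma)+o(1)}$. The function $\kappa$ is concave and is positive exactly on $(0,2/H_2)$. Its unique maximum is $\kappa(1/H)=1$.

(iii) If $p=p_*+O(\sqrt{\log n})$, then $n/N_n=O(\log^2n)$.

(iv) Eventually $N_{n,t}=n$ if $\limsup p/p_*<1$, and $N_{n,t}=N_n$ if $\liminf p/p_*>1$.

(v) Theorem 3.1 applies if $p\to\infty$ and $(p_c-p)/\log\log n\to\infty$. If $p-p_c\to\infty$, no estimator of $s$, of $l$, or of $t$ is consistent throughout a neighborhood of $\theta_0$.

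For example, the simulations in [1] use $l_0=1/4$. For this lengthscale,
$$Z(2)=2\int_0^1(1-u)e^{-16u^2}du\approx0.3806,$$
so $p_c\approx28.6$ when $n=10^6$. By Theorem 3.2(ii), a million observations at independent uniform locations in dimension $40$ are within total variation distance $0.01$ of white noise.

The next corollary keeps the diameter of the domain equal to one. Equivalently, it uses the unit cube with lengthscale $l\sqrt p$.

**Corollary 3.5 (Bounded diameter).** Suppose Assumption 1 holds and the locations are independent and uniform on $[0,p^{-1/2}]^p$. Let $p=(\log n)^{A+o(1)}$ for a fixed $A>1$. Then Theorems 3.1 and 3.2 apply, with $N_n=n^{1-1/A+o(1)}$ and, eventually, $N_{n,t}=n$.

### 3.5. Proof outline and key ideas

**Two ways to lose information.** If $a_n$ is near one, $R(l_0)$ is close to a matrix of low rank. If $a_n$ is near zero, it is close to the identity plus a matrix of low rank, and $s$ is confounded with $t$. This bounds the information by $N_n+n\min(a_n,1-a_n)$, up to powers of $L$. The Efron–Stein inequality shows that the second term is at most $CL^2N_n$.

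**From operators to matrices.** We split the locations into two groups and test the off-diagonal covariance block against a kernel that is optimal for the population problem. Boundedness of $K_l$ controls the variance of the resulting U-statistic. No bounds on eigenfunctions are needed, so the constants are free of $p$.

**Separating $s$ from $l$.** We restrict the first coordinate to either of the functions $1$ and $e^{ix}$. A change in $l$ multiplies the two restricted operators by different factors, and no change in $s$ can cancel both.

## 4. Discussion and future work

Under uniform sampling, the benefit of dimension found in [1] continues until $p$ reaches about $\log n/H$, and then reverses. The reversal depends on the design: Theorem 3.3 shows that a suitable design keeps the exponent equal to one for every $\gamma\ge1/H^*$.

Our upper and lower bounds differ by powers of $L$. They therefore do not replace the sharper results of [1] for fixed $p$, and Assumption 3 excludes $p$ that grows as a power of $n$. Corollary 3.4 does not settle consistency within $O(\log\log n)$ below $p_c$ or within $O(1)$ above it. The design in Theorem 3.3(ii) depends on $l_0$, and we have not constructed one that learns $l_0$ from the data.

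## Appendices: Overview

Appendix A states the lemmas, Appendix B derives the main results from them, and Appendix C proves the lemmas.

## Appendix A. Lemmas

### A.1. A divergence between covariance operators

Write $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm. For positive invertible operators $W,A,B$, with $\Delta$ and $A-B$ self-adjoint and Hilbert–Schmidt, put
$$\|\Delta\|_W=\|W^{-1/2}\Delta W^{-1/2}\|_F,\qquad d(A,B)=\|A-B\|_{A+B}^2 .$$

**Lemma A.1 (Elementary properties).**

(a) $\|\Delta\|_W^2=\sup_{M\ne0}|\operatorname{tr}(M^*\Delta)|^2/\operatorname{tr}(M^*WMW)$, where $M$ ranges over Hilbert–Schmidt operators. Compressing $A$ and $B$ to a closed subspace does not increase $d(A,B)$. If $W\preceq\beta W'$, then $\|\Delta\|_{W'}\le\beta\|\Delta\|_W$. If $\pm\Delta\preceq S$, then $\|\Delta\|_W\le\|S\|_W$.

(b) $d(A,B)\le4d(A,B')+4d(B',B)$.

(c) For covariance matrices $A,B$, the laws $P=N(0,A)$ and $Q=N(0,B)$ satisfy
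$$\int\sqrt{dP\,dQ}\le e^{-d(A,B)/4},\qquad \operatorname{TV}(P,Q)\le2\|A-B\|_B .$$

Part (b) is analogous to Sra's triangle inequality for the S-divergence [13]. We use the sample and population divergences
$$\widehat d(\theta,\theta')=d(\Sigma(\theta),\Sigma(\theta')),\qquad D_m(\theta,\theta')=d\big(I+msT_l^{\otimes p},\,I+ms'T_{l'}^{\otimes p}\big).$$

### A.2. Auxiliary lemmas

Assumption 1 is in force throughout. Lemmas A.4–A.6 also use Assumption 2.

**Lemma A.2 (Spectrum).** Let $\mu$ be supported on $[0,b]$, where $b\le1$.

(a) $\sum_{k\ge m}\lambda_k\le(b/l_0)^{2m}/m!$. In particular, $\sum_k\min(1,n\lambda_k)\le C\log n$.

(b) $N_n\le C(\log n)N_n'$, where $N_n'$ is $N_n$ computed in dimension $p-1$, with $N_n'=1$ if $p=1$.

(c) $na_n(1-a_n)\le CL^2N_n$.

**Lemma A.3 (Lengthscale derivatives).** For $l\in[l_-,l_+]$, there is a real feature map $\phi$ with $K_l(x,y)=\langle\phi(x),\phi(y)\rangle$ and the following property. For $k\in\{0,1,2\}$ and $u\in[l_-,l_+]$ with $|u-l|\le1/L$, some self-adjoint $G$ with $\|G\|_{\rm op}\le CL^k$ satisfies
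$$\sup_{x,y}|\partial_u^kK_u(x,y)-\langle\phi(x),G\phi(y)\rangle|\le n^{-10}.$$
Consequently, $\pm\partial_u^kR(u)\preceq CL^kR(l)+n^{-9}I$ for every design.

**Lemma A.4 (Information upper bounds).** For $k\in\{1,2\}$ and $u\in[l_-,l_+]$ with $|u-l_0|\le1/L$,
$$\mathbb E\|\partial_u^kR(u)\|_{\Sigma_0}^2\le CL^{2k+2}(1+N_n).$$
If $a_n\ge1/2$, then $\mathbb E\|R(l_0)\|_{\Sigma_0}^2\le CL^2N_n$. If $a_n<1/2$, then $\mathbb E\|R(l_0)-I\|_{\Sigma_0}^2\le CL^2N_n$.

**Lemma A.5 (Transfer to the sample).** For $n\ge C$ and each $\theta\in\Theta$, with probability at least $1-n^{-4}$,
$$D_n(\theta,\theta_0)\le C(\log n)^2\{1+\widehat d(\theta,\theta_0)\}.$$

**Lemma A.6 (Population separation).** If $N_n\ge1$, then for all $\theta\in\Theta$,
$$N_n\{(s-s_0)^2+(l-l_0)^2\}\le L^CD_n(\theta,\theta_0).$$

**Lemma A.7 (Effective dimension).** For any $n$ points of $[0,1]^p$,
$$\operatorname{tr}\{R(l_0)(I+R(l_0))^{-1}\}\le N_n^* .$$

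## Appendix B. Proofs of the main results

Let $e_s,e_l,e_t$ be the coordinate vectors, and put $w_l=e_l$. If $a_n\ge1/2$, put $w_s=e_s$ and $w_t=e_t$. Otherwise put $w_s=e_s-e_t$ and $w_t=-w_s$. The $j$th coordinate of $w_j$ is always one. Lemma A.4 and $\|I\|_{\Sigma_0}^2\le Cn$ give
$$\mathbb E\,w_j^\top\mathcal I_nw_j\le CL^4(1+N_{n,j}).\tag{B.1}$$

### B.1. Proof of Theorem 3.1

Write $\delta=\theta-\theta_0$, $|\delta|_n^2=\sum_jN_{n,j}\delta_j^2$ and $\eta=N_n^{-1/4}$. By Assumption 3, $L^C\eta\to0$ for every $C$. Since $|\partial_lK_l|\le C$ in every dimension,
$$\|\Sigma(\theta)-\Sigma(\theta')\|_F\le Cn\|\theta-\theta'\|.\tag{B.2}$$

**Good designs.** Apply Lemmas A.5 and A.6 on a grid in $\Theta$ of mesh $1/n$, which has $O(n^3)$ points. Extend the result to $\Theta$ by (B.2) and Lemma A.1(b). With probability tending to one,
$$N_n(\delta_s^2+\delta_l^2)\le L^C\{1+\widehat d(\theta,\theta_0)\}\quad\text{for all }\theta\in\Theta.\tag{B.3}$$
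By Lemma A.4, (B.1) and Markov's inequality, with probability tending to one we also have
$$\begin{gathered}\|R(l_0)\|_{\Sigma_0}^2\le L^3nN_n/N_{n,t},\qquad w_j^\top\mathcal I_nw_j\le L^5N_{n,j},\\ \|R'(l_0)\|_{\Sigma_0}\le L^3\sqrt{N_n},\qquad \int_{l_0-\eta}^{l_0+\eta}\|R''(u)\|_{\Sigma_0}\,du\le\eta L^4\sqrt{N_n}.\end{gathered}\tag{B.4}$$
For the first bound when $a_n<1/2$, use $R(l_0)\preceq C\Sigma_0$. We now condition on a design satisfying (B.3) and (B.4). All estimates below are uniform over such designs.

**Separation of the nugget.** Put $\theta'=(s_0,l_0,t)$. At least half of the eigenvalues of $R(l_0)$ are at most two, because its trace is $n$. Hence
$$cn\delta_t^2\le\widehat d(\theta',\theta_0)\le4\widehat d(\theta,\theta_0)+4\widehat d(\theta,\theta').$$
If $|\delta_l|\le1/L$, then Lemmas A.3 and A.1(a) and $\Sigma(\theta')\succeq c\Sigma_0$ give
$$\widehat d(\theta,\theta')\le CL^2(\delta_s^2+\delta_l^2)\|R(l_0)\|_{\Sigma_0}^2+C .$$
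Multiply by $N_{n,t}/n\le1$ and use (B.3) and (B.4). For a constant $C_1$,
$$|\delta|_n^2\le L^{C_1}\{1+\widehat d(\theta,\theta_0)\}\quad\text{whenever }|\delta_l|\le1/L.\tag{B.5}$$

**Part (i).** Let $Q(\delta)=\Sigma_0^{-1/2}\{\Sigma(\theta)-\Sigma_0\}\Sigma_0^{-1/2}$, and let $B(\delta)$ be its linear part. Then $\|B(\delta)\|_F^2=2\delta^\top\mathcal I_n\delta$. Before whitening, the remainder $Q-B$ is
$$\delta_s\delta_lR'(l_0)+s\int_{l_0}^l(l-u)R''(u)\,du .$$
Fix any $C'$. If $|\delta|_n\le L^{C'}$, then $\|\delta\|\le\eta\le1/L$ and $\theta\in\Theta$ for large $n$. By (B.4) and Lemma A.3, with $C$ depending on $C'$,
$$\|Q(\delta)-B(\delta)\|_F+\|B(\delta)\|_{\rm op}\le L^C\eta\quad\text{for }|\delta|_n\le L^{C'}.\tag{B.6}$$

On the ellipsoid $|\delta|_n^2=2L^{C_1}$, (B.5) gives $\|Q(\delta)\|_F^2\ge\widehat d(\theta,\theta_0)\ge1$. Thus $\|B(\delta)\|_F\ge1/2$ there. By homogeneity,
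$$\delta^\top\mathcal I_n\delta\ge L^{-C}|\delta|_n^2\quad\text{for all }\delta\in\mathbb R^3.\tag{B.7}$$
This proves the upper bound on $[\mathcal I_n^{-1}]_{jj}$. The lower bound follows from (B.4) and the Cauchy–Schwarz inequality $1\le[\mathcal I_n^{-1}]_{jj}\,w_j^\top\mathcal I_nw_j$.

**Part (ii).** By (B.2),
$$\sup_\Theta\|\nabla\ell_n\|\le C(n^{3/2}+n\|Y\|^2)=O_{\mathbb P}(n^2).$$
Take a grid of mesh $n^{-3}$, with $O(n^9)$ points. With probability tending to one, the grid point $\theta_0+\delta'$ nearest to $\widehat\theta_n$ has log likelihood at least $\ell_n(\theta_0)-1$.

For fixed $\theta$, Markov's inequality for the square root of the likelihood ratio and Lemma A.1(c) give
$$\mathbb P\{\ell_n(\theta)\ge\ell_n(\theta_0)-1\}\le e^{1/2-\widehat d(\theta,\theta_0)/4}.$$
A union bound gives $\widehat d(\theta_0+\delta',\theta_0)\le40\log n$ with probability tending to one. Then (B.3) gives $|\delta'_l|\le1/L$, and (B.5) gives $|\delta'|_n\le L^C$. This proves (ii).

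**Part (iii).** On the same event, (B.6) gives $\Sigma(\theta_0+\delta')\preceq2\Sigma_0$. Lemma A.1(a) then gives $\|Q(\delta')\|_F^2\le360\log n$. Therefore $\|B(\widehat\theta_n-\theta_0)\|_F\le L$ for large $n$.

By (B.7), the bound (B.6) applies throughout $\{\|B(\delta)\|_F\le2L\}$. Put $\xi=\Sigma_0^{-1/2}Y\sim N(0,I)$ and $S=Q(I+Q)^{-1}$. Then
$$\ell_n(\theta)-\ell_n(\theta_0)=\tfrac12(\xi^\top S\xi-\operatorname{tr}S)-\tfrac12\{\log\det(I+Q)-\operatorname{tr}S\}.$$
Since $\log(1+x)-x/(1+x)=x^2/2+O(x^3)$, the expression in braces equals $\delta^\top\mathcal I_n\delta+O(L^C\eta)$. Also $\|S-B\|_F\le L^C\eta$.

For nonzero symmetric $A$, we have the standard bound [1, Appendix C.2]
$$\mathbb E\exp\{|\xi^\top A\xi-\operatorname{tr}A|/(4\|A\|_F)\}\le2e^{1/8}.$$
By a union bound, replacing $S$ by $B$ in the first term costs $O_{\mathbb P}(L^C\eta\log n)=o_{\mathbb P}(1)$, simultaneously at all grid points of the region. The gradient bound and (B.2) extend the expansion to all $\delta$ with $\|B(\delta)\|_F\le L$.

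Put $h=M_n\delta$ and $\zeta=M_n^{-\top}\nabla\ell_n(\theta_0)$, so that $h^\top\zeta=\frac12(\xi^\top B\xi-\operatorname{tr}B)$. We have shown that
$$\ell_n(\theta)-\ell_n(\theta_0)=\tfrac12\|\zeta\|^2-\tfrac12\|h-\zeta\|^2+o_{\mathbb P}(1)$$
uniformly on $\|h\|\le L/\sqrt2$. For fixed $h$, the quadratic form $h^\top\zeta$ has variance $\|h\|^2$, and $\|B\|_{\rm op}\to0$. Diagonalizing $B$ and applying Lyapunov's theorem and the Cramér–Wold device gives $\zeta\Rightarrow N_3(0,I_3)$.

Both $\zeta$ and $M_n(\widehat\theta_n-\theta_0)$ lie in the ball with probability tending to one. Comparing the likelihood at these two points shows that their difference is $o_{\mathbb P}(1)$. ∎

### B.2. Proof of Theorem 3.2

**Part (i).** Let $r=cL^{-2}(1+N_{n,j})^{-1/2}$ and $\theta_1=\theta_0+2rw_j$. For small $c$, this point lies in $\Theta$ and $2r\le1/L$. Apply Lemma A.1(c) conditionally on the design, and then Lemma A.4, integrating $R'(u)$ when $j=l$. This gives
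$$\operatorname{TV}(\mathbb P_{\theta_1},\mathbb P_{\theta_0})\le2\,\mathbb E\|\Sigma(\theta_1)-\Sigma_0\|_{\Sigma_0}\le CrL^2(1+N_{n,j})^{1/2}\le\tfrac14 .$$
An estimate cannot be at distance less than $r$ from both $\theta_{0,j}$ and $\theta_{1,j}$. The two error probabilities therefore sum to at least $3/4$, as in Le Cam's two-point method.

**Part (ii).** The entries of $R(l)$ increase with $l$. By Lemma A.1(c), the distance is at most
$$2\,\mathbb E\|R(l_0)-I\|_F\le2nZ(2)^{p/2}.\qquad∎$$

**The MLE at the alternatives.** The proof of Theorem 3.1 allows the true parameter to vary with $n$ in a compact subset of the interior of $\Theta$. For $j\ne l$, the lengthscale, and hence $N_{n,j}$, is the same at $\theta_1$ and $\theta_0$.

For $j=l$, Lemma A.3 gives $T_{l_0}^{\otimes p}\preceq CT_{l_1}^{\otimes p}+E$ with $\|E\|_F\le n^{-10}$. The Hoffman–Wielandt inequality gives $N_n(l_0)^{1/2}\le CN_n(l_1)^{1/2}+1$. Under Assumption 3, the claimed rate thus holds at $\theta_1$ as well.

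### B.3. Proof of Theorem 3.3

Let $\varphi$ be a feature map of the one-dimensional kernel at $l_0$. The positive $\lambda_k$ are the nonzero eigenvalues of $\rho_\mu=\int\varphi(x)\otimes\varphi(x)\,d\mu(x)$. The map $\mu\mapsto\rho_\mu$ is continuous from the weak topology to the operator norm. By Lemma A.2(a), $Z(q)$ and $H$ are continuous in $\mu$, so their maxima exist.

**Part (i).** Fix the seed. The locations are then functions of the responses. Multiplying the successive predictive densities shows that $Y$ has density $(2\pi)^{-n/2}e^{\ell_n(\theta)}$, with $\ell_n$ evaluated at the realized locations. We may differentiate under the integral because $t_-I\preceq\Sigma\preceq(ns_++t_+)I$ and the derivatives of $\Sigma$ are bounded.

Let dots denote derivatives in $s$, or in $l$. Put $z=\Sigma^{-1}Y$ and $S=R(l)+n^{-9}I\preceq C\Sigma$. Lemma A.3 gives $\pm\dot\Sigma\preceq CLS$ and $\pm\ddot\Sigma\preceq CL^2S$. Writing $\dot\Sigma=S^{1/2}JS^{1/2}$ with $\|J\|_{\rm op}\le CL$, we also get $\dot\Sigma\Sigma^{-1}\dot\Sigma\preceq CL^2S$. Hence
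$$\begin{aligned}-\ddot\ell_n&=\tfrac12\operatorname{tr}(\Sigma^{-1}\ddot\Sigma)-\tfrac12\|\dot\Sigma\|_\Sigma^2+z^\top\dot\Sigma\Sigma^{-1}\dot\Sigma z-\tfrac12z^\top\ddot\Sigma z\\&\le CL^2\{\operatorname{tr}(\Sigma^{-1}S)+z^\top Sz\}.\end{aligned}$$
The scores for $s$ and $t$ have mean zero, so $\mathbb E_\theta z^\top Sz=\mathbb E_\theta\operatorname{tr}(\Sigma^{-1}S)$.

For $|l-l_0|\le1/L$, we have $R(l)\preceq CR(l_0)+n^{-9}I$. Monotonicity of eigenvalues, Lemma A.7 and $N_n^*\ge1$ give $\operatorname{tr}(\Sigma^{-1}S)\le CN_n^*$ for every realized design. Thus
$$\mathbb E_\theta\dot\ell_n^2=-\mathbb E_\theta\ddot\ell_n\le CL^2N_n^* .$$
The total variation distance between the ends of a coordinate segment is at most $\frac12\int\mathbb E_\theta|\dot\ell_n|$. For a segment of length $2cL^{-1}(N_n^*)^{-1/2}$ starting at $\theta_0$, this is at most $1/4$ if $c$ is small. Average over the seed and conclude as in B.2.

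**Part (ii).** The function $\kappa^*$ is finite and concave, hence continuous on $(0,\infty)$. Since $N_n^*=n^{\kappa^*(p/\log n)}$, the first claim follows.

Put $\Phi_\mu(q)=q+\gamma\log\operatorname{tr}\rho_\mu^q$. It is convex in $q$, and concave in $\mu$ for $q\le1$. It is continuous in each variable, and the set of measures is compact and convex. Sion's minimax theorem [14] gives
$$\kappa^*(\gamma)=\max_\mu\inf_{0<q\le1}\Phi_\mu(q).$$
We have $\Phi_\mu(1)=1$ and $\Phi_\mu'(1)=1-\gamma H$. By convexity, the inner infimum is at least $\min(1,\gamma H)$, and it equals one exactly when $\gamma H\ge1$. So $\kappa^*(\gamma)>0$, and $\kappa^*(\gamma)=1$ exactly when $\gamma H^*\ge1$.

If $\gamma H^*<1$, take a maximizing $\mu$. Since $\Phi_\mu'(1)>0$, it has $\kappa(\gamma)=\kappa^*(\gamma)$. If $\gamma H^*\ge1$, mix an entropy maximizer with a point mass to obtain $H=1/\gamma$, and hence $\kappa(\gamma)=1$.

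In neither case is $\mu$ a point mass, so Assumption 2 holds. Formula (B.8) below, which is valid for every fixed $\mu$, gives the order of $N_n$ and Assumption 3. ∎

### B.4. Proofs of the corollaries

**Corollary 3.4(i).** For $0<q\le2$, the inequality $\min(1,y)^2\le y^q$ gives $N_n\le n^qZ(q)^p$. For large $x$ and $k\ge x/\log x$, Lemma A.2(a) gives $\lambda_k\le e^{-(k\log x)/4}$. Thus $Z(1/x)\le Cx/\log x$, and taking $q=1/x$ gives the upper bound.

For the lower bound, use the features $\varphi_j$ of C.2. The eigenvalue $\lambda_k$ is at least the smallest eigenvalue of the $L^2[0,1]$ Gram matrix of $\varphi_0,\dots,\varphi_k$. The Gram matrix of the monomials of degree at most $k$ has smallest eigenvalue at least $e^{-C(k+1)}$. Indeed, the orthonormal Legendre polynomial of degree $j$ on $[0,1]$ has coefficients bounded by $\sqrt{2j+1}\,8^j$.

It follows that $\lambda_k\ge e^{-C(k+1)}/k!$. For large $x$, this exceeds $e^{-x}=n^{-1/p}$ whenever $k\le x/(2\log x)$. Counting multiindices with such entries gives $N_n\ge\{x/(2\log x)\}^p$.

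**Corollary 3.4(ii).** Fix any $\mu$, and put $\Lambda=\log Z$ and $\Phi(q)=q+\gamma\Lambda(q)$. We claim that
$$\log N_n/\log n\to\kappa(\gamma).\tag{B.8}$$
The upper bound follows from $N_n\le n^qZ(q)^p$.

For the lower bound, draw the entries of $\alpha$ independently with probabilities $\lambda_k^q/Z(q)$. By the law of large numbers, $\log\lambda_\alpha=p\Lambda'(q)+o(p)$ on a set of probability tending to one. That set has $n^{\Phi(q)-q\Phi'(q)+o(1)}$ elements, each with $n\lambda_\alpha=n^{\Phi'(q)+o(1)}$. Therefore
$$\liminf\frac{\log N_n}{\log n}\ge\Phi(q)-q\Phi'(q)+2\min\{0,\Phi'(q)\}.$$
If $\Phi'$ vanishes somewhere in $(0,2]$, choose that point. If $\Phi'(2)<0$, choose $q=2$. Otherwise $0<\Phi'\le\Phi'(2)$ on $(0,2]$, and we let $q\downarrow0$. In each case the right side gives $\kappa(\gamma)$, proving (B.8).

As an infimum of affine functions, $\kappa$ is concave. We have $\kappa(\gamma)\le\Phi(1)=1$, with equality exactly when $\Phi'(1)=1-\gamma H=0$. For $\gamma\le1/H$, the tangent to $\Phi$ at one gives $\kappa(\gamma)\ge\gamma H>0$. Finally,
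$$N_n=n^2Z(2)^p=e^{H_2(p_c-p)}\quad\text{if }n\lambda_0^p\le1.\tag{B.9}$$
For uniform $\mu$ we have $\lambda_0^2<Z(2)$, so (B.9) applies eventually when $\gamma\ge2/H_2$. There $\kappa(\gamma)=2-\gamma H_2\le0$. Concavity gives positivity on $[1/H,2/H_2)$.

**Corollary 3.4(iii) and (iv).** Draw $\alpha$ with probabilities $\lambda_\alpha$. Then $V=-\log\lambda_\alpha$ is a sum of $p$ independent copies of a variable with mean $H$ and finite positive variance, and $a_n=\mathbb P(V<\log n)$. Chebyshev's inequality proves (iv). In (iii), the central limit theorem keeps $a_n$ away from zero and one, and Lemma A.2(c) applies.

**Corollary 3.4(v).** It suffices to check Assumption 3 along subsequences with $p/\log n\to\gamma\in[0,2/H_2]$. Here $\log L\sim\log\log n$. For $\gamma=0$, use part (i): since $p\to\infty$, we have $p\log(\log n/p)/\log\log n\to\infty$. For $0<\gamma<2/H_2$, use part (ii). For $\gamma=2/H_2$, use (B.9).

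If $p-p_c\to\infty$, Theorem 3.2(ii) shows that the laws under $\theta_0$ and $\theta_0+\epsilon(1,-1,-1)$ merge in total variation, for every small fixed $\epsilon>0$. No estimator of any coordinate is consistent at both points. ∎

**Corollary 3.5.** The variance of $\mu$ is $1/(12p)$, so Assumption 2 holds. Fix $q\in(1-1/A,1)$. Lemma A.2(a) gives $Z(q)^p\le\exp(C_qp^{1-q})=n^{o(1)}$. Hence
$$N_n\le n^{q+o(1)},\qquad 1-a_n\le n^{q-1}Z(q)^p\to0 .$$

For the lower bound, $1-\lambda_0\ge\{1-Z(2)\}/2\ge c/p$, while $\sum_{k\ge2}\lambda_k\le C/p^2$. So $\lambda_1\ge c/p$ for large $p$. Lemma A.2(a) also gives $\lambda_0^p\ge c$.

A multiindex with $k$ ones and $p-k$ zeros therefore has $\lambda_\alpha\ge1/n$, for a suitable $k\sim\log n/\log p$. There are $\binom pk\ge(p/k)^k=n^{1-1/A+o(1)}$ of them. Letting $q\downarrow1-1/A$ gives the order of $N_n$, and Assumption 3 follows. ∎

## Appendix C. Proofs of the lemmas in Appendix A

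### C.1. Proof of Lemma A.1

(a) The variational formula is the Cauchy–Schwarz inequality applied to $W^{1/2}MW^{1/2}$. Restricting $M$ to a subspace proves the compression claim. Monotonicity of the denominator in $W$ proves the next claim. For the last, use an eigenbasis of the whitened $\Delta$: each eigenvalue is bounded in modulus by the corresponding diagonal entry of the whitened $S$.

(b) For $x>0$, let $\nu^+_{AB}(x)$ count the eigenvalues of $(A+B)^{-1/2}(A-B)(A+B)^{-1/2}$ above $x$. By the min–max principle, it is the least codimension of a subspace on which
$$\frac{\langle f,(A-B)f\rangle}{\langle f,(A+B)f\rangle}=\tanh\Big(\frac12\log\frac{\langle f,Af\rangle}{\langle f,Bf\rangle}\Big)\le x .$$
If $\tanh u\le x$ and $\tanh v\le x$, then $\tanh(u+v)\le2x$. Intersecting subspaces gives
$$\nu^+_{AB}(2x)\le\nu^+_{AB'}(x)+\nu^+_{B'B}(x).$$
The same holds for the count $\nu^-$ of eigenvalues below $-x$. Now use $d=\int_0^\infty2x\{\nu^+(x)+\nu^-(x)\}\,dx$.

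(c) If $x_i$ are the eigenvalues in (b), Gaussian integration gives the affinity $\prod_i(1-x_i^2)^{1/4}\le e^{-d(A,B)/4}$.

The total variation bound is trivial if $\|A-B\|_B>1/2$. Otherwise, let $y_i$ be the eigenvalues of $B^{-1/2}(A-B)B^{-1/2}$. The Kullback–Leibler divergence is $\frac12\sum\{y_i-\log(1+y_i)\}\le\frac12\sum y_i^2$, and Pinsker's inequality applies. ∎

### C.2. Proof of Lemma A.2

(a) The one-dimensional kernel is $\sum_k\varphi_k(x)\varphi_k(y)$, where $\varphi_k(x)=e^{-x^2/(2l_0^2)}(x/l_0)^k/\sqrt{k!}$. The first $m$ terms form an operator of rank at most $m$. Hence
$$\sum_{k\ge m}\lambda_k\le\sup_{0\le x\le b}\sum_{k\ge m}\varphi_k(x)^2\le(b/l_0)^{2m}/m! .$$
In particular $\lambda_k\le Ce^{-k}$, which gives the second claim.

(b) For $0\le y\le n$, we have $\sum_k\min(1,y\lambda_k)^2\le\min(y^2,C\log n)$. Apply this with $y=n\lambda_\beta$ and sum over $\beta\in\mathbb N_0^{p-1}$.

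(c) Draw $\alpha$ with probabilities $\lambda_\alpha$, and let $\alpha'$ be obtained by resampling its first entry. The Efron–Stein inequality [15] bounds the variance of a function of independent variables by half the sum of its mean squared changes under resampling of one variable. Applied to $\mathbf 1\{n\lambda_\alpha>1\}$, it gives
$$a_n(1-a_n)\le p\,\mathbb P(n\lambda_\alpha>1\ge n\lambda_{\alpha'})\le p\sum_{\beta:\,n\lambda_0\lambda_\beta>1}\ \sum_k\lambda_k\lambda_\beta\mathbf 1\{n\lambda_k\lambda_\beta\le1\}.$$
The outer sum has at most $N_n$ terms. The inner sum is at most $\sum_k\min(\lambda_k,1/n)\le C(\log n)/n$. ∎

### C.3. Proof of Lemma A.3

Let $f_u$ be the $N(0,u^{-2}I_p)$ density, so that $K_u(x,y)=\int\cos(\omega^\top(x-y))f_u(\omega)\,d\omega$. Take
$$\phi(x)=(\cos\omega^\top x,\sin\omega^\top x)\in L^2(f_l;\mathbb R^2).$$
Since $\partial_u\log f_u=p/u-u\|\omega\|^2$, we have $|\partial_u^kf_u|\le C(p+\|\omega\|^2)^kf_u$.

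Let $\Omega=\{\|\omega\|^2\le C_2L\}$. The Cauchy–Schwarz inequality and $\mathbb P(\chi_p^2>y)\le2^{p/2}e^{-y/4}$ give, for large enough $C_2$,
$$\int_{\Omega^c}|\partial_u^kf_u|\le e^{-10L}\le n^{-10}.$$
On $\Omega$, we have $f_u\le Cf_l$ whenever $|u-l|\le1/L$. Let $G$ be multiplication by $\mathbf 1_\Omega\,\partial_u^kf_u/f_l$. ∎

### C.4. Proof of Lemma A.4

Use the feature map of Lemma A.3 at $l_0$, and write $\phi_i=\phi(X_i)$. These are unit vectors. The nonzero eigenvalues of $\rho=\mathbb E\,\phi_1\otimes\phi_1$ are the positive $\lambda_\alpha$. Let $\Pi$ be its spectral projection for eigenvalues above $1/n$, and put $\psi_i=(I-\Pi)\phi_i$ and $\rho_\perp=(I-\Pi)\rho$. Then
$$\operatorname{rank}\Pi\le N_n,\qquad n^2\operatorname{tr}\rho_\perp^2\le N_n,\qquad \mathbb E\|\Pi\phi_i\|^2=a_n .$$

Let $G$ be self-adjoint with $\|G\|_{\rm op}\le1$. Put $\Delta_{ij}=\langle\phi_i,G\phi_j\rangle$ and $\Delta'_{ij}=\langle\psi_i,G\psi_j\rangle$. The matrix $\Delta-\Delta'$ has rank at most $2N_n$. By independence,
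$$\mathbb E\sum_{i\ne j}(\Delta'_{ij})^2\le n^2\operatorname{tr}(\rho_\perp G\rho_\perp G)\le N_n .$$
On the diagonal, $|\Delta'_{ii}|\le\|\psi_i\|$ and $|\Delta'_{ii}-\Delta_{ii}|\le2\|\Pi\phi_i\|$.

For any matrices with $A=A_1+A_2$, splitting along $\ker A_1$ and its orthogonal complement gives
$$\|A\|_F^2\le\operatorname{rank}(A_1)\|A\|_{\rm op}^2+\|A_2\|_F^2 .$$
Let $\Delta^\circ$ be $\Delta$ with its diagonal set to zero. Both matrices lie between $\pm\{R(l_0)+I\}$, so their whitened operator norms are bounded. Apply the last inequality with $A_1$ equal to the whitened $\Delta-\Delta'$. This gives
$$\mathbb E\|\Delta\|_{\Sigma_0}^2\le C\{N_n+n(1-a_n)\},\qquad \mathbb E\|\Delta^\circ\|_{\Sigma_0}^2\le C(N_n+na_n).$$
By Lemma A.2(c), the first bound is at most $CL^2N_n$ if $a_n\ge1/2$, and the second is at most $CL^2N_n$ otherwise. Taking $G=I$ proves the last two assertions.

For the first assertion, take $G$ from Lemma A.3; both bounds are then multiplied by $CL^{2k}$. The matrix $\partial_u^kR(u)$ has zero diagonal, so it is within $n^{-9}$ of both $\Delta$ and $\Delta^\circ$ in Frobenius norm. Use the better of the two bounds. ∎

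### C.5. Proof of Lemma A.5

Put $k=\lceil4\log_2n\rceil$ and $m=\lfloor n/(2k)\rfloor$. Define
$$T=sT_l^{\otimes p}+s_0T_{l_0}^{\otimes p},\quad \Delta=sT_l^{\otimes p}-s_0T_{l_0}^{\otimes p},\quad W=2I+mT,\quad A=W^{-1}\Delta W^{-1}.$$
Write $\Delta(x,y)$ and $A(x,y)$ for the symmetric kernels of $\Delta$ and $A$. Then
$$D:=D_m(\theta,\theta_0)=m^2\operatorname{tr}(A\Delta)=m^2\operatorname{tr}(AWAW).$$

**One block.** Take $2m$ of the locations, denoted $X_1,\dots,X_m,X'_1,\dots,X'_m$. Let $\Gamma$ and $\Gamma'$ be the two corresponding diagonal blocks of $\Sigma(\theta)+\Sigma_0$, and put $M_{ij}=A(X_i,X_j')$. Placing $M$ in the off-diagonal block in Lemma A.1(a) gives
$$U^2\le\widehat d(\theta,\theta_0)\,V,\qquad U=\sum_{i,j}A(X_i,X'_j)\Delta(X_i,X'_j),\qquad V=\operatorname{tr}(M^\top\Gamma M\Gamma').$$

For square-integrable $f$ and $g$,
$$\mathbb E\sum_{i,j}f(X_i)\Gamma_{ij}g(X_j)=m\langle f,W'g\rangle,\qquad W'=(s+t+s_0+t_0)I+(m-1)T\preceq CW .$$
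The two groups are independent, so $\mathbb EV=m^2\operatorname{tr}(AW'AW')\le CD$.

Next, $\mathbb EU=D$. Put $A_x=A(x,\cdot)$ and $h(x)=\langle A_x,\Delta(x,\cdot)\rangle$. Terms of $U$ that share no index are independent, so
$$\operatorname{Var}U\le m^2\,\mathbb E\{A(X_1,X_1')^2\Delta(X_1,X_1')^2\}+2m^3\,\mathbb Eh(X_1)^2 .$$
The kernel $\Delta$ is bounded, so the first term is at most $Cm^2\operatorname{tr}A^2\le CD$.

For the second term, the Cauchy–Schwarz inequality in feature space gives $\langle K_l(x,\cdot),f\rangle^2\le\langle f,T_l^{\otimes p}f\rangle$. Thus $h(x)^2\le C\langle A_x,TA_x\rangle$, and the second term is at most $Cm^3\operatorname{tr}(ATA)\le CD$.

By the inequalities of Chebyshev and Markov, if $D$ exceeds a constant, then $U\ge D/2$ and $V\le CD$ with probability at least $1/2$. On that event, $\widehat d(\theta,\theta_0)\ge cD$.

**Many blocks.** The sample contains $k$ independent blocks. Hence $D\le C\{1+\widehat d(\theta,\theta_0)\}$ with probability at least $1-2^{-k}$. Finally, Lemma A.1(a) gives $D_n(\theta,\theta_0)\le(n/m)^2D$. ∎

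### C.6. Proof of Lemma A.6

Write $D=D_n(\theta,\theta_0)$. We may work over the complex numbers, since this leaves $D$ unchanged.

**The lengthscale.** Let $U$ be the difference of two independent draws from $\mu$. For $h\in\{0,1\}$, the function $f_h(x)=e^{ihx}$ is a unit vector of $L^2(\mu)$. Since $|U|\le1$,
$$g_h(l):=\langle f_h,T_lf_h\rangle=\mathbb E\{\cos(hU)e^{-U^2/(2l^2)}\}\in[c,1].$$

Put $M=nsT_l^{\otimes(p-1)}$, $M_0=ns_0T_{l_0}^{\otimes(p-1)}$ and $\tau_h=g_h(l_0)/g_h(l)$. Compress to $f_h\otimes L^2(\mu^{\otimes(p-1)})$, and then divide both signal terms by $g_h(l)$. By Lemma A.1(a),
$$D\ge d\big(I+g_h(l_0)M_0,\ I+g_h(l)M\big)\ge c\,d(I+\tau_hM_0,\ I+M).$$
The second argument on the right does not depend on $h$. Lemma A.1(b) therefore gives
$$D\ge c\,d(I+\tau_0M_0,\ I+\tau_1M_0)\ge c(\tau_0-\tau_1)^2N_n',$$
where the last step uses an eigenbasis of $M_0$.

Let $\chi=g_1/g_0$. Then $|\tau_0-\tau_1|\ge c|\chi(l)-\chi(l_0)|$. Use the subscript $l$ for the law of $U$ tilted by $e^{-U^2/(2l^2)}$, whose relative density is bounded below. The derivative of $y\mapsto\cos\sqrt y$ is at most $-0.4$ on $[0,1]$, so
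$$\chi'(l)=l^{-3}\operatorname{Cov}_l(\cos U,U^2)\le-c\operatorname{Var}_l(U^2)\le-c\operatorname{Var}(U^2).$$
If $\mu$ has variance $v$, then $\mathbb EU^2=2v$ and $\mathbb EU^4\ge8v^2$. Hence $\operatorname{Var}(U^2)\ge4v^2\ge cL^{-2}$. With Lemma A.2(b), this yields
$$N_n(l-l_0)^2\le CL^5D.\tag{C.1}$$

**The variance.** If $|l-l_0|>1/L$, then $(s-s_0)^2\le CL^2(l-l_0)^2$, and (C.1) suffices. Otherwise put $\theta'=(s,l_0,t)$. By Lemma A.3, for $u$ between $l_0$ and $l$, the operator $\partial_u(T_u^{\otimes p})$ is the sum of one lying between $\pm CLT_{l_0}^{\otimes p}$ and one of Hilbert–Schmidt norm at most $n^{-10}$. Integrating and using $N_n\ge1$ gives
$$D_n(\theta,\theta')\le CL^2N_n(l-l_0)^2 .$$
In an eigenbasis of $T_{l_0}^{\otimes p}$, we have $D_n(\theta',\theta_0)\ge cN_n(s-s_0)^2$. Lemma A.1(b) and (C.1) complete the proof. ∎

### C.7. Proof of Lemma A.7

The trace is at most $n$, which covers $q=1$. Fix $q\in(0,1)$. In the notation of B.3, let $\sigma=\rho_\mu$ for a maximizer of $Z(q)$. Let $(g_k)$ be an orthonormal eigenbasis of $\sigma$, with eigenvalues $\sigma_k\ge0$.

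For $x\in[0,1]$ and $\epsilon>0$, maximality gives
$$\operatorname{tr}\{\sigma+\epsilon\varphi(x)\otimes\varphi(x)\}^q\le(1+\epsilon)^qZ^*(q).$$
For a constant $c_q>0$, we have $y^q=c_q\int_0^\infty\log(1+y/u)u^{q-1}du$. The rank-one determinant formula turns the last inequality into
$$c_q\int_0^\infty\log\{1+\epsilon\langle\varphi(x),(u+\sigma)^{-1}\varphi(x)\rangle\}u^{q-1}du\le\{(1+\epsilon)^q-1\}Z^*(q).$$
Divide by $\epsilon$ and let $\epsilon\downarrow0$. Fatou's lemma shows that $\varphi(x)\perp\ker\sigma$ and
$$\sum_{k:\,\sigma_k>0}\sigma_k^{q-1}\langle\varphi(x),g_k\rangle^2\le Z^*(q).\tag{C.2}$$

Now put $\phi_i=\bigotimes_{j=1}^p\varphi(X_{ij})$. The operator $S=\sum_i\phi_i\otimes\phi_i$ has the same nonzero eigenvalues as $R(l_0)$. Let $y_\alpha$ be its diagonal entries in the product basis, and put $\sigma_\alpha=\prod_j\sigma_{\alpha_j}$. We may omit indices with $\sigma_\alpha=0$, since $y_\alpha=0$ there.

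Multiplying (C.2) over the coordinates and summing over $i$ gives $\sum_\alpha y_\alpha\sigma_\alpha^{q-1}\le nZ^*(q)^p$. By $y/(1+y)\le y^q$ and the inequalities of Jensen and Hölder,
$$\operatorname{tr}\{S(I+S)^{-1}\}\le\operatorname{tr}S^q\le\sum_\alpha y_\alpha^q\le\Big(\sum_\alpha y_\alpha\sigma_\alpha^{q-1}\Big)^q\Big(\sum_\alpha\sigma_\alpha^q\Big)^{1-q}\le n^qZ^*(q)^p .\qquad∎$$
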